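# Data Readiness over Static Schemas: Tight Bounds, Existential Tgds, and Preconditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-readiness problem asks whether black-box procedures from a given set can be arranged in a sequence whose every possible outcome on a given database satisfies a goal. For procedures with safe scope and full tuple-generating dependencies (tgds), Chirkova, Doyle and Reutter gave an N2EXPTIME upper bound for constraint goals and an NEXPTIME upper bound for query goals.

We show that, over static schemas, both problems are EXPTIME-complete. Tight bounds also hold beyond full tgds: the problem is PSPACE-complete if the union of the postconditions is linear, and 2EXPTIME-complete if it is guarded, frontier-guarded, or weakly acyclic. We then give the procedures preconditions, including arbitrary tgds and egds, which must be guaranteed at each step. Readiness remains decidable for all five classes, is EXPSPACE-complete for full tgds, and has polynomial data complexity. In contrast, query readiness with full tgds is undecidable under the dynamic semantics, in which procedures may add attributes. This corrects an earlier decidability claim.

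## 1 Introduction

The owner of a data-transforming tool often knows only which relations it may extend and which constraints hold when it finishes. Chirkova, Doyle and Reutter [9] formalized this situation and asked whether such tools can be combined so that the resulting data are certain to meet a requirement. Their central decidability result places this *data-readiness problem* in N2EXPTIME. It applies to procedures that have no preconditions, delete nothing, and are described by acyclic sets of full tgds.

We determine the exact complexity of that problem. We also show that preconditions, and several standard classes of existential tgds, can be admitted without losing decidability.

**Motivating example:** A clinic requires that every recorded visit be billed, that is, $\mathit{Visit}(x)\to\mathit{Billed}(x)$. A procedure $P_{\rm bill}$ extends $\mathit{Billed}$ so that this tgd holds. A procedure $P_{\rm import}$ extends $\mathit{Visit}$ so that $\mathit{External}(x)\to\mathit{Visit}(x)$ holds.

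The sequence $P_{\rm import}P_{\rm bill}$ guarantees the requirement. The longer sequence $P_{\rm import}P_{\rm bill}P_{\rm import}$ does not, because the second import is a black box and may add further visits. So readiness for a constraint cannot be tested by chasing with all the postconditions. What matters is the *last* time each relation may change.

### 1.1 Contributions

The table summarizes our results for static schemas. Each procedure has an acyclic set of tgds as its postcondition, and may extend exactly the relations in their heads. The first column restricts the union of the postconditions, which may be cyclic.

| Postconditions | Bound in [9], no preconditions | No preconditions | With preconditions |
|---|---|---|---|
| Full | N2EXPTIME (NEXPTIME for queries) | EXPTIME-complete | EXPSPACE-complete |
| Full, fixed arity bound $r\ge3$ | as above | $\Sigma_3^p$-complete | in EXPSPACE |
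| Linear | none | PSPACE-complete | decidable |
| Guarded, frontier-guarded, or weakly acyclic | none | 2EXPTIME-complete | decidable |

Goals and preconditions may be finite sets of disjunctive dependencies, which include tgds, egds and boolean conjunctive queries. Every lower bound holds when the goal is a single tgd. In all cases in the table, the problem is in PTIME once the schema, the procedures and the goal are fixed.

Two ideas underlie these results. First, to violate a dependency, an adversary does best by inserting each fact of its body as late as possible. Second, running a procedure earlier than its last occurrence never hurts. The second fact yields a well-quasi-order on workflows, and with it the regularity of the set of successful workflows.

**Structure of the Exposition.** Section 2 fixes the model and Section 3 develops these two ideas. Sections 4 and 5 treat readiness without and with preconditions. Section 6 shows that the decidability result stated in [9, Theorem 5] for dynamic schemas fails. Full proofs are in the appendix.

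### 1.2 Related Work

**Data readiness:** The framework originates in [8]. The bounds we improve are Theorems 3 and 4 of [9], which also proves undecidability for unrestricted procedures with safe scope. Later accounts are [10, 11]. We know of no sharper bounds, although we have not consulted the full texts of those two papers. For query goals without preconditions, our bounds follow quickly from known results on the chase. The main work concerns constraint goals and preconditions. Razniewski, Montali and Nutt [19] study a related interplay between creating and copying data, in order to verify query completeness over a given process.

**Dependencies:** We use the Skolem chase [18], its universality [14], and known bounds for query entailment. Testing a dependency on its frozen body is classical. It is used in [9], which also observes that putting a relation in scope destroys knowledge about it. The device of splitting a cyclic tgd between two procedures through an auxiliary relation comes from [9] as well.

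**Planning and well-quasi-orders:** Readiness is a form of conformant planning. EXPSPACE-completeness is known for propositional conformant planning [16] and for function-free lifted planning [13]. Actions there can delete facts and act on a fixed finite set of objects, whereas our procedures never delete and can introduce arbitrarily many values. Section 5 uses Higman's lemma [17] and the description of subword-closed languages in [1]. Our method of computing an upward-closed set is due to Valk and Jantzen [21], in the generalized form discussed in [15].

## 2 Preliminaries

### 2.1 Instances, Queries and Constraints

An *instance* is a finite set of facts over a finite relational schema and an infinite domain $D$. Except in Section 6, the schema is static and atoms list all the attributes of their relations. Formulas contain no constants. CQ stands for conjunctive query.

A *dependency* is a sentence $\forall\bar x\,(\varphi(\bar x)\to\psi(\bar x))$. The body $\varphi$ is a possibly empty conjunction of atoms whose variables are $\bar x$. The head $\psi$ is a possibly empty disjunction of CQs with free variables in $\bar x$ and of equalities between variables of $\bar x$. A *property* is a finite set of dependencies.

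A *tgd* is a dependency $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ in which $\psi$ is a conjunction of atoms. Its *frontier* $\bar x$ consists of the variables shared by body and head. A tgd is

- *full* if $\bar z$ is empty;
- *linear* if its body is one atom;
- *guarded* if some body atom contains all of $\bar x,\bar y$; and
- *frontier-guarded* if some body atom contains all of $\bar x$.

A set of tgds is *acyclic* if the graph with edges from the body relations to the head relations of each tgd has no cycle. For *weak acyclicity* [14], form a graph on argument positions. From each body position of a frontier variable $x$, draw an edge to each head position of $x$, and a special edge to each head position of an existential variable of the same tgd. The set is weakly acyclic if no cycle uses a special edge.

We call the full, linear, guarded, frontier-guarded and weakly acyclic sets the five *standard classes*. We write $K,\Sigma\models q(\bar a)$ if every model of $\Sigma$ containing $K$, finite or infinite, satisfies $q(\bar a)$.

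**Fact 1.** *CQ entailment is PSPACE-complete for linear tgds [5, 7], EXPTIME-complete for full tgds [12], and 2EXPTIME-complete for guarded [4], frontier-guarded [2] and weakly acyclic [6, 14] sets. In each of these classes it is in PTIME for fixed $\Sigma$ and $q$. For arbitrary tgds it is undecidable [3]. The hardness results hold for boolean CQs.*

### 2.2 Procedures and Workflows

A *procedure* $P$ consists of a property $\mathrm{pre}(P)$ and an acyclic set $\Sigma_P$ of tgds. Its *scope* is the set of relations in the heads of $\Sigma_P$. An instance $J$ is an *outcome* of $P$ on $K$ if $K\subseteq J$, $J\models\Sigma_P$, and $J$ agrees with $K$ on every relation outside the scope. When $\mathrm{pre}(P)=\emptyset$, these are the procedures with *safe scope* of [9], with outcomes as described in [9, Proposition 5].

Let $\Pi$ be a finite set of procedures and let $\Sigma_\Pi=\bigcup_{P\in\Pi}\Sigma_P$. A *workflow* is a possibly empty word $w=P_1\cdots P_n\in\Pi^*$. Its scope is the union of the scopes of its letters. Its outcomes on $I$ are the last members of the sequences $I=J_0,J_1,\dots,J_n$ in which each $J_i$ is an outcome of $P_i$ on $J_{i-1}$.

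The workflow *guarantees* a property $\alpha$ if all its outcomes on $I$ satisfy $\alpha$. We write $G_\alpha(I)$ for the set of such workflows. It is *executable* if $P_1\cdots P_{i-1}$ guarantees $\mathrm{pre}(P_i)$ for every $i$. This is the applicability requirement of [9, Section 4.1], imposed at each step for the given $I$. A *solution* is an executable workflow that guarantees the goal.

> **DATA READINESS**
> **Input:** An instance $I$, a finite set $\Pi$ of procedures, and a property $\alpha$.
> **Question:** Does $\Pi^*$ contain a solution?

## 3 Analyzing the Outcomes of Workflows

### 3.1 Canonical Outcomes

Skolemize a tgd $\sigma$ with frontier $\bar x$ by replacing each existential variable $z$ with $f_{\sigma,z}(\bar x)$. Let $\mathrm{cl}_\Sigma(K)$ be the least superset of $K$ closed under the Skolemized tgds of $\Sigma$, and write $\mathrm{cl}_P$ for $\mathrm{cl}_{\Sigma_P}$. By acyclicity, $\mathrm{cl}_P(K)$ is finite when $K$ is. We view such a set as an instance by renaming its Skolem terms to distinct fresh values. Homomorphisms are required to fix $D$ pointwise, and may move Skolem terms.

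**Definition 1.** Let $w=P_1\cdots P_n$, and let $F$ be a finite set of facts over $D$. Let $F_i$ consist of the facts of $F$ whose relation is in the scope of $P_i$ but of no $P_j$ with $j>i$. Put
$$C_0=I,\qquad C_i=\mathrm{cl}_{P_i}(C_{i-1}\cup F_i),\qquad C_w(F)=C_n.$$
The set $F$ is *admissible* for $w$ if all its facts over relations outside the scope of $w$ belong to $I$.

Let $\Delta$ consist of the values of $I$ and $v$ fresh values, where $v$ bounds the number of universal variables in each dependency being tested.

**Lemma 1.** *Every workflow has an outcome. A workflow $w$ guarantees $\varphi(\bar x)\to\psi(\bar x)$ if and only if $C_w(\varphi(\bar a))\models\psi(\bar a)$ for every tuple $\bar a$ over $\Delta$ such that $\varphi(\bar a)$ is admissible for $w$.*

Lemma 1 takes the place of the scoped knowledge bases of [9, Theorem 1]. Such a knowledge base represents the supersets of a base instance that satisfy given constraints and agree with the base outside a given scope. With constant-free constraints, this representation need not be exact.

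**Example 1.** Let $I=\{B(b)\}$. Apply three procedures with postconditions $Z(x)\to A(x)$, then $B(x)\wedge A(y)\to R(x,y)$, and then $Z(x)\to B(x)$. Both $I$ and $J=\{A(c),B(b),B(b'),R(b,c)\}$ are outcomes. A knowledge base representing both has its base inside $I$ and has $A,B,R$ in scope. If its constraints are constant-free, it therefore also represents the copy of $J$ with $b$ and $b'$ exchanged. That copy contains $A(c)$ but not $R(b,c)$, so it is not an outcome.

### 3.2 Ordering Workflows

The *signature* of $w$ is the list $\tau=Q_1\cdots Q_k$ of its distinct procedures, in the order of their last occurrences. Put $\Gamma_j=\{Q_j,\dots,Q_k\}$. The workflows with signature $\tau$ are exactly the words
$$u_1Q_1\,u_2Q_2\cdots u_kQ_k\qquad(u_j\in\Gamma_j^*),$$
and this factorization is unique. Write $w\preceq w'$ if the two workflows have the same signature and each $u_j$ is a scattered subword of the corresponding $u'_j$.

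**Lemma 2.** *If $w\preceq w'$, then $C_w(F)\subseteq C_{w'}(F)$ for every $F$. Consequently, each $G_\alpha(I)$ is upward closed under $\preceq$.*

### 3.3 Reasoning About Infinite Families of Workflows

A *pattern* with signature $Q_1\cdots Q_k$ is a regular expression $s=p_1Q_1\cdots p_kQ_k$. Each $p_j$ is a possibly empty concatenation of *factors* $(P+\varepsilon)$ and $\Gamma^*$, where $P\in\Gamma_j$ and $\Gamma\subseteq\Gamma_j$. The pattern *achieves* $\alpha$ on $I$ if its language $L(s)$ meets $G_\alpha(I)$.

Write $s=e_1\cdots e_m$, where each $e_i$ is a factor or one of the displayed letters $Q_j$. Let $\Sigma_i$ be the union of the postconditions of the procedures in $e_i$. Make copies $R^{(0)},\dots,R^{(m)}$ of each relation, and use the same superscripts for copies of formulas and instances. The *layering* of $\Sigma_1,\dots,\Sigma_m$ is
$$\Lambda_s=\bigcup_{i=1}^m\Big(\Sigma_i^{(i)}\cup\{R^{(i-1)}(\bar x)\to R^{(i)}(\bar x): R\text{ in the schema}\}\Big).$$

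All workflows in $L(s)$ have the same admissible sets. For a given $F$, they insert the same facts at each displayed $Q_j$ and none elsewhere. Let $F_i$ now denote the facts inserted at $e_i$, and put
$$K_s(F)=I^{(0)}\cup F_1^{(1)}\cup\dots\cup F_m^{(m)}.$$

**Proposition 1.** *A pattern $s$ achieves $\alpha$ on $I$ if and only if the following holds. For every $\varphi\to\psi$ in $\alpha$ and every $\bar a$ over $\Delta$ with $\varphi(\bar a)$ admissible, either an equality in $\psi(\bar a)$ is true, or some CQ $q$ in $\psi$ satisfies*
$$K_s(\varphi(\bar a)),\Lambda_s\models q^{(m)}(\bar a).$$

A class of finite sets of tgds is *closed under layering* if, whenever it contains $\Sigma$, it contains the layering of any $\Sigma_1,\dots,\Sigma_m\subseteq\Sigma$. All five standard classes are closed under layering. Four are defined tgd by tgd and admit the copying tgds. For weak acyclicity, edges between layers go only upward, so every cycle stays in one layer and gives a cycle in the graph of $\Sigma$.

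## 4 The Data-Readiness Problem Without Preconditions

The single pattern $s_\tau=\Gamma_1^*Q_1\cdots\Gamma_k^*Q_k$ describes all workflows with signature $\tau$. Without preconditions, it therefore suffices to search through signatures, which have length at most $|\Pi|$, and to apply Proposition 1.

**Theorem 1.** *For procedures without preconditions, DATA READINESS is*

1. *EXPTIME-complete if $\Sigma_\Pi$ is full;*
2. *PSPACE-complete if $\Sigma_\Pi$ is linear; and*
3. *2EXPTIME-complete if $\Sigma_\Pi$ is guarded, frontier-guarded, or weakly acyclic.*

*Hardness holds when the goal is one boolean CQ, and also when it is one tgd. In the full case, if a solution exists, then one of length at most $(\mu+1)|\Pi|^2$ can be computed in exponential time. Here $\mu$ is the number of facts over the schema and $\Delta$.*

When arities are bounded, entailment is cheap enough for the choice of signature to affect the complexity.

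**Theorem 2.** *Fix $r\ge3$. For procedures with full tgds and no preconditions, over schemas of arity at most $r$, DATA READINESS is $\Sigma_3^p$-complete. Hardness holds when the goal is one tgd.*

## 5 Procedures with Preconditions

### 5.1 Decidability

With preconditions, inserting a procedure into a solution may make it non-executable, so the patterns $s_\tau$ no longer suffice. However, each individual precondition still defines an upward-closed set of workflows.

Recall that a quasi-order is a *well-quasi-order* (wqo) if each of its subsets lies in the upward closure of finitely many of that subset's members. Finite products and finite disjoint unions of wqos are wqos.

**Fact 2.** *Finite sequences over a wqo are well-quasi-ordered by embedding [17]. Every subword-closed language over a finite alphabet $A$ is a finite union of concatenations of factors $(a+\varepsilon)$ and $B^*$, with $a\in A$ and $B\subseteq A$ [1].*

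**Lemma 3.** *(a) The order $\preceq$ is a wqo, and the upward closure of a workflow is effectively regular. (b) Every downward-closed set of workflows is a finite union of languages of patterns. (c) The downward-closed sets are well-quasi-ordered by inclusion.*

We can now compute $G_\alpha(I)$ by approximating it from inside with workflows and from outside with patterns.

**Theorem 3.** *For all $I$, $\Pi$ and $\alpha$, the solutions form a regular language. If $\Sigma_\Pi$ is restricted to a class that is closed under layering and has decidable CQ entailment, then an automaton for this language is computable. In particular, DATA READINESS with preconditions is decidable for each standard class.*

The restriction concerns only the postconditions. The goal and the preconditions are arbitrary properties.

### 5.2 Combined and Data Complexity

Although procedures never delete facts, they can erase guarantees, as in the motivating example. Preconditions can test these guarantees. Together, the two provide a reusable memory of exponential size.

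**Theorem 4.** *For procedures with full tgds as postconditions and arbitrary properties as preconditions, DATA READINESS is EXPSPACE-complete. Hardness holds when all preconditions are sets of tgds and the goal is one tgd.*

This cost does not appear in the dependence on the database.

**Theorem 5.** *Fix a schema, a goal $\alpha$, and a set $\Pi$ of procedures, possibly with preconditions, such that $\Sigma_\Pi$ is in a standard class. Whether a given instance has a solution can be decided in polynomial time.*

The proof uses Lemma 3(c) to show that a fixed finite collection of pattern tests decides readiness on all instances. It establishes that this collection exists, but does not compute it.

## 6 Dynamic Schemas

In the dynamic semantics of [9], atoms name their attributes and may omit some. An outcome may extend the schema, and must have every attribute mentioned in the postcondition. A relation outside the scope keeps its projection onto its old attributes. A relation in the scope of a procedure with safe scope keeps its attributes and its tuples; this is how the applicability algorithm of [9] treats preservation by total queries. A *safe schema-alteration* has empty scope and only requires certain attributes to be present.

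Theorem 5 of [9] states that query readiness is in N2EXPTIME for these two kinds of procedures when all tgds are full. However, once a relation gains an attribute, a full tgd whose head omits that attribute acts as an existential tgd. It can then force a new unknown value each time it is applied.

**Proposition 2.** *Under the dynamic semantics, readiness for a boolean CQ is undecidable for sets consisting of one safe schema-alteration and of procedures with safe scope and full tgds. This holds even if every head atom lists all the attributes that its relation has in the input schema.*

## 7 Conclusions

Over static schemas and without preconditions, data readiness has the same combined complexity as CQ entailment in each of the five standard classes. Preconditions preserve decidability and polynomial data complexity. For full tgds, they raise the combined complexity from EXPTIME to EXPSPACE.

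We leave open the exact combined complexity with preconditions for the other four classes and for bounded arity. It would also be useful to have a constructive version of Theorem 5, and to classify the restrictions on schema alteration that restore decidability.

## A Proofs

**Remark.** The operator $\mathrm{cl}_\Sigma$ is monotone and commutes with unions of increasing chains. Its result satisfies $\Sigma$, and it adds facts only to head relations.

We also use the standard universality property of the chase, in the following form.

> **(U)** Let $K$ be built from the empty set by finitely many closure operations and additions of facts over $D$. If $M\models\Sigma$, then every homomorphism $K\to M$ extends to a homomorphism $\mathrm{cl}_\Sigma(K)\to M$.

To see this, fire the tgds one at a time in a fair order, and consider a firing of $\sigma$ with frontier values $\bar t$. If some $f_{\sigma,z}(\bar t)$ is already an argument of a fact, then $\sigma$ has been fired with these values before, and nothing is added. Otherwise, send the new terms, if any, to the witnesses provided by $M\models\sigma$.

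In particular, for an instance $K$, we have $K,\Sigma\models q(\bar a)$ if and only if $\mathrm{cl}_\Sigma(K)\models q(\bar a)$.

### A.1 Proof of Lemma 1

Each $C_i$ is finite, contains $C_{i-1}$, satisfies $\Sigma_{P_i}$, and differs from $C_{i-1}$ only in the scope of $P_i$. Hence $C_w(F)$ is an outcome of $w$. If $F$ is admissible, each of its facts is in $I$ or in some $F_i$, so $F\subseteq C_w(F)$. This proves the first statement and the "only if" direction.

For the converse, note that the condition is invariant under permutations of $D$ that fix the values of $I$. It therefore holds for all tuples over $D$ if it holds for those over $\Delta$.

Let $I=J_0,\dots,J_n$ witness an outcome, and suppose $F=\varphi(\bar a)\subseteq J_n$. Relations outside the scope of $w$ never change, so $F$ is admissible. The relations of $F_i$ do not change after step $i$, so $F_i\subseteq J_i$.

We construct homomorphisms $C_i\to J_i$ by induction, starting from the identity on $I$. A homomorphism $C_{i-1}\to J_{i-1}$ fixes $D$, so it maps $C_{i-1}\cup F_i$ into $J_i$. By (U), it extends to $C_i$. Finally, $C_n\models\psi(\bar a)$ by hypothesis, and homomorphisms preserve $\psi(\bar a)$. Thus $J_n\models\psi(\bar a)$. ∎

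### A.2 Proof of Lemma 2

The last step with a relation $R$ in scope is the last occurrence of some $Q_j$. Indeed, $j$ is the largest index such that $R$ is in the scope of $Q_j$. So the constructions of $C_w(F)$ and $C_{w'}(F)$ insert the same facts at each displayed $Q_j$, and no facts elsewhere.

The second construction differs from the first only by additional closure operations. All operations are monotone and only add facts, so $C_w(F)\subseteq C_{w'}(F)$. The two workflows have the same scope, and hence the same admissible sets. Upward closure now follows from Lemma 1. ∎

### A.3 Proof of Proposition 1

For $N\ge1$, obtain the workflow $s[N]$ from $s$ by replacing each $(P+\varepsilon)$ with $P$ and each $\Gamma^*$ with $\gamma^N$, where $\gamma$ is a fixed listing of $\Gamma$. Then $s[N]\in L(s)$ and $s[N]\preceq s[N+1]$. Moreover, every $w\in L(s)$ satisfies $w\preceq s[N]$ for $N\ge|w|$. By Lemma 2, $s$ achieves $\alpha$ if and only if some $s[N]$ guarantees $\alpha$.

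Fix an admissible $F=\varphi(\bar a)$, and define the possibly infinite sets
$$E_0=I,\qquad E_i=\mathrm{cl}_{\Sigma_i}(E_{i-1}\cup F_i).$$
Let $C_{i,N}$ be the set reached in the construction of $C_{s[N]}(F)$ after the part corresponding to $e_i$, with $C_{0,N}=I$. These sets increase with $N$. We claim that
$$E_i=\bigcup_N C_{i,N}.\tag{1}$$

The proof is by induction on $i$. If $e_i$ is $Q_j$ or $(P+\varepsilon)$, the claim holds because closure commutes with increasing unions. Suppose $e_i=\Gamma^*$, so that $F_i=\emptyset$. The union is contained in $E_i$ by monotonicity, and it contains $E_{i-1}$ by induction. It is closed under the Skolemized tgds of $\Sigma_i$, because bodies are finite and $\mathrm{cl}_P(C_{i,N})\subseteq C_{i,N+1}$ for each $P\in\Gamma$. This proves (1).

A match of a CQ uses finitely many facts. By (1), $E_m\models\psi(\bar a)$ if and only if $C_{s[N]}(F)\models\psi(\bar a)$ for some $N$, and then for all larger $N$. Only finitely many dependencies and tuples need to be tested, so a common $N$ can be chosen. By Lemma 1, $s$ achieves $\alpha$ exactly when $E_m\models\psi(\bar a)$ in every test.

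It remains to show that, for a CQ $q$,
$$E_m\models q(\bar a)\iff K_s(F),\Lambda_s\models q^{(m)}(\bar a).$$
The structure with layers $E_0,\dots,E_m$ contains $K_s(F)$ and satisfies $\Lambda_s$. This gives the implication from right to left.

Conversely, take any model of $\Lambda_s$ containing $K_s(F)$, with layers $M_0,\dots,M_m$. Then $I\subseteq M_0$, $M_{i-1}\cup F_i\subseteq M_i$, and $M_i\models\Sigma_i$. Induction using (U) gives homomorphisms $E_i\to M_i$. Hence $E_m\models q(\bar a)$ implies $M_m\models q(\bar a)$. ∎

### A.4 Proof of Theorem 1

**Upper bounds.** A solution exists if and only if some $s_\tau$ achieves $\alpha$. Each $s_\tau$ has $m\le2|\Pi|$. Thus every entailment test in Proposition 1 has polynomial size, and its tgds belong to the same standard class as $\Sigma_\Pi$. Signatures, dependencies, tuples and disjuncts can be enumerated in polynomial space, giving at most exponentially many tests. The bounds follow from Fact 1.

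**Length.** For full tgds, all sets in A.3 consist of facts over $\Delta$. Each pass through $\gamma$ either adds a fact or starts from a set already closed under the relevant tgds. Thus $\mu$ passes suffice, and $C_{i,\mu}=E_i$ by induction on $i$. If $s_\tau$ achieves $\alpha$, then $s_\tau[\mu]$ is therefore a solution. Its length is at most $\mu|\Pi|^2+|\Pi|$.

**Lower bounds.** Let $(K,\Sigma,q)$ be an entailment problem with $q$ boolean. For each tgd $\sigma:\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ in $\Sigma$, introduce an initially empty relation $T_\sigma$ and two procedures, with respective postconditions
$$\varphi(\bar x,\bar y)\to T_\sigma(\bar x),\qquad T_\sigma(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z).$$
Each postcondition is acyclic. Splitting preserves fullness, linearity, guardedness and frontier-guardedness. It also preserves weak acyclicity: a two-edge path through a position of $T_\sigma$ corresponds to an edge in the graph of $\Sigma$, which is special if the path contains a special edge.

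Every model of $\Sigma_\Pi$ satisfies $\Sigma$, and every model of $\Sigma$ expands to one of $\Sigma_\Pi$. So $K,\Sigma\models q$ if and only if $\mathrm{cl}_{\Sigma_\Pi}(K)\models q$.

Take $I=K$. By Lemma 1, $w$ guarantees $q$ if and only if $C_w(\emptyset)\models q$. Every $C_w(\emptyset)$ is contained in $\mathrm{cl}_{\Sigma_\Pi}(K)$. If $\gamma$ lists $\Pi$, this closure is the increasing union of the sets $C_{\gamma^N}(\emptyset)$. Hence a solution exists exactly when $K,\Sigma\models q$.

For a tgd goal, add a fact $Z(a)$ over a new relation and use $Z(u)\to q$, with $u$ a fresh variable. ∎

### A.5 Proof of Theorem 2

**Membership.** Guess a signature $\tau$. Universally choose a dependency and a tuple over $\Delta$. If the instantiated body is admissible, existentially verify the condition of Proposition 1 for $s_\tau$. With bounded arity, the layered schema has polynomially many facts over $\Delta$. Entailment under full tgds thus has a polynomial certificate, consisting of a derivation in which each step adds a new fact and a match of the CQ.

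**Hardness.** Deciding the truth of $\exists x_1\dots x_n\,\forall\bar y\,\exists\bar z\,\chi$, where $\chi$ is in 3CNF and $n\ge1$, is $\Sigma_3^p$-complete [20].

The instance has unary relations $Z=A_1=\dots=A_n=\{a\}$, $B=\{0,1\}$, $B_0=\{0\}$ and $B_1=\{1\}$, and empty binary relations $V_1,\dots,V_n$. For each clause $c$, with variables $\bar v_c$, a ternary relation $T_c$ lists its satisfying truth assignments.

For $1\le i\le n$ and $b\in\{0,1\}$, the procedure $P_i^b$ has the acyclic postcondition
$$Z(u)\to A_i(u),\qquad A_i(u)\wedge B_b(t)\to V_i(u,t).$$
The first tgd serves only to put $A_i$ in scope. The goal is
$$\bigwedge_iA_i(u)\wedge\bigwedge_jB(y_j)\ \to\ \exists\bar x\,\exists\bar z\,\Big(\bigwedge_iV_i(u,x_i)\wedge\bigwedge_cT_c(\bar v_c)\Big).$$

A workflow that omits both $P_i^0$ and $P_i^1$ fails, since $V_i$ stays empty while the body holds with $u=a$. For any other workflow, let $P_i^{b_i}$ be the last one applied among $P_i^0,P_i^1$.

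Now apply Lemma 1. The admissible assignments are those that send $\bar y$ into $\{0,1\}$ and $u$ to an arbitrary value $d$. If $d\ne a$, then $A_i(d)$ first appears at the last occurrence of $P_i^{b_i}$. So $V_i(d,b_i)$ is the only $V_i$-fact with first argument $d$ in the canonical outcome. If $d=a$, this fact is also present, possibly with others.

The workflow therefore guarantees the goal exactly when $\forall\bar y\,\exists\bar z\,\chi(\bar b,\bar y,\bar z)$ is true. Every $\bar b$ arises from the workflow $P_1^{b_1}\cdots P_n^{b_n}$, which completes the reduction. ∎

### A.6 Proof of Lemma 3

(a) There are finitely many signatures. Within one signature, $\preceq$ is a finite product of subword orders, so it is a wqo by Fact 2. The upward closure of $u_1Q_1\cdots u_kQ_k$ is obtained by replacing each $u_j=a_1\cdots a_\ell$ with $\Gamma_j^*a_1\Gamma_j^*\cdots a_\ell\Gamma_j^*$.

(b) Let $X$ be downward closed. It suffices to treat its workflows of one signature $\tau=Q_1\cdots Q_k$. Consider the alphabet $A_\tau=\{(P,j):1\le j\le k,\ P\in\Gamma_j\}$. For $z\in A_\tau^*$, put
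$$d(z)=z_1Q_1\cdots z_kQ_k,$$
where $z_j$ lists, in order, the first components of the letters of $z$ with second component $j$.

The map $d$ is monotone from the subword order to $\preceq$, and is onto the workflows of signature $\tau$. Hence $d^{-1}(X)$ is subword-closed, and by Fact 2 it is a finite union of concatenations of factors. The image under $d$ of one such concatenation is $L(p_1Q_1\cdots p_kQ_k)$, where $p_j$ is obtained by restricting every factor to the letters with second component $j$. Indeed, within each factor, the choices for different $j$ are independent. This proves (b).

(c) For patterns with a common signature, view each $p_j$ as a word over the finite alphabet of factors. Every factor contains the empty word. So if each $p_j$ is a subword of $p'_j$, then $L(s)\subseteq L(s')$. By Fact 2, languages of patterns are therefore well-quasi-ordered by inclusion. A second application of Fact 2, to finite lists of such languages, shows the same for their finite unions. Now use (b). ∎

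### A.7 Proof of Theorem 3

By Lemmas 2 and 3(a), for each property $\beta$, the set $G_\beta(I)$ is the upward closure of a finite set, and is regular. The set of solutions is
$$G_\alpha(I)\ \setminus\ \bigcup_{P\in\Pi}\big(\Pi^*\setminus G_{\mathrm{pre}(P)}(I)\big)\,P\,\Pi^*,\tag{2}$$
so it is regular too.

For effectiveness, it suffices to compute each $G_\beta(I)$. Enumerate the pairs $(W,S)$, with $W$ a finite set of workflows and $S$ a finite set of patterns, until

1. every member of $W$ guarantees $\beta$;
2. no member of $S$ achieves $\beta$; and
3. the upward closure of $W$ and the languages $L(s)$, for $s\in S$, together cover $\Pi^*$.

Condition 1 is decidable by Lemma 1. Condition 2 is decidable by Proposition 1 and the hypotheses on the class. Condition 3 is a universality test for a regular language.

A suitable pair exists: take a finite basis of $G_\beta(I)$, and decompose the complement of $G_\beta(I)$ by Lemma 3(b). So the enumeration stops.

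When it does, the upward closure of $W$ is contained in $G_\beta(I)$ by condition 1 and Lemma 2. It contains $G_\beta(I)$ by conditions 2 and 3. We can therefore compute an automaton for (2) and test it for emptiness. ∎

### A.8 Proof of Theorem 4

**Membership.** Choose one $\Delta$ for the goal and all the preconditions, and let $b$ bound the number of atoms in the body of each of their dependencies. The *state* of a workflow $w$ consists of its scope and the table $F\mapsto C_w(F)$, where $F$ ranges over the sets of at most $b$ facts over $\Delta$. Since the postconditions are full, each entry has at most $\mu$ facts. There are at most $(\mu+1)^b$ entries, so a state has exponential size.

Let $F_P$ be the part of $F$ over relations in the scope of $P$. Definition 1 gives
$$C_\varepsilon(F)=I,\qquad C_{wP}(F)=\mathrm{cl}_P\big(C_w(F\setminus F_P)\cup F_P\big).$$
Thus the state of $wP$ is computable from that of $w$, in time exponential in the input. By Lemma 1, the state also determines, within the same bound, whether the goal or a given precondition is guaranteed. A solution can be guessed one letter at a time while storing only the current state. Membership follows from Savitch's theorem.

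**Hardness.** We reduce from exponential-width corridor tiling, which is EXPSPACE-complete (see [22]). The input consists of a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, tiles $t_{\rm in},t_{\rm fin}$, and $n\ge1$ in unary. Put $N=2^n$. A *tiling* is a nonempty finite sequence of rows in $\Theta^N$ such that

- horizontally adjacent pairs of tiles are in $H$;
- vertically adjacent pairs are in $V$; and
- the first row begins with $t_{\rm in}$ and the last row ends with $t_{\rm fin}$.

The instance $I$ contains $V$, $Z=\{a\}$ and $B=\{0,1\}$, none of which is ever in scope. We write the constants $0$, $1$ and $t\in\Theta$ in tgds as abbreviations. Each stands for a variable bound in the body by a singleton unary relation that is never in scope.

*Control variables.* A variable $X$ with a finite range and initial value $d_0$ is represented by a unary relation $A_X$ and a unary relation $X_d$ for each value $d$. Initially $A_X=X_{d_0}=\{a\}$, and the other $X_d$ are empty.

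- The *assignment* $X:=d$ is the pair of postconditions $Z(u)\to A_X(u)$ and $A_X(u)\to X_d(u)$.
- The *test* $X=d$ is the precondition $A_X(u)\to X_d(u)$.

These relations are used nowhere else, and each procedure assigns a variable at most once.

A workflow guarantees $X=d$ exactly when $d$ is the last value assigned to $X$, or $d=d_0$ if there was no assignment. This is immediate in the latter case. In the former, apply Lemma 1 to $F=\{A_X(c)\}$. This fact is inserted at the last assignment $X:=d'$, which derives $X_{d'}(c)$. For $c\ne a$, no $X_d(c)$ with $d\ne d'$ is derived.

We use the following variables.

| Variable | Range | Initial value |
|---|---|---|
| $b_0,\dots,b_n$ (a counter, with $b_0$ least significant) | $\{0,1\}$ | $0$ |
| $\mathit{row}$ | $\{0,1\}$ | $0$ |
| $\mathit{prev}$ | $\Theta\cup\{\mathsf{init},\mathsf{new}\}$ | $\mathsf{init}$ |
| $\mathit{first}$ | $\{\mathsf{yes},\mathsf{no}\}$ | $\mathsf{yes}$ |
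| $\mathit{done}$ | $\{\mathsf{yes},\mathsf{no}\}$ | $\mathsf{no}$ |

Let $H'=H\cup\{(\mathsf{init},t_{\rm in})\}\cup(\{\mathsf{new}\}\times\Theta)$.

*Row registers.* For $r\in\{0,1\}$, there is a unary relation $M_r$, initially $\{a\}$. There are also initially empty relations $S_{r,0},S_{r,1}$ of arity $2n+2$. We identify $n$-bit tuples with numbers below $N$. Informally, $S_{r,e}(u,\bar x,z,\bar y)$ records that column $\bar x$ holds tile $z$ and that writing has reached column $\bar y$.

*Writing a tile.* For $(p,t)\in H'$, $0\le j\le n$ and $r\in\{0,1\}$, there is a procedure $\mathrm{Write}(p,t,j,r)$.

- It tests $\mathit{prev}=p$, $\mathit{row}=r$, $b_n=0$, $b_j=0$, and $b_i=1$ for all $i<j$.
- It assigns $\mathit{prev}:=t$, $b_j:=1$, and $b_i:=0$ for all $i<j$.

Thus it increments the counter. Put $e=0$ if $j=0$ and $e=1$ otherwise, so that $e$ is the parity of the old counter value. The procedure has the further postconditions
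$$M_r(u)\to S_{r,e}(u,\bar0,t,\bar0),\tag{3}$$
$$S_{r,1-e}(u,\bar x,z,\bar y)\to S_{r,e}(u,\bar x,z,\bar y^+)\wedge S_{r,e}(u,\bar y^+,t,\bar y^+).\tag{4}$$
Here (4) stands for $n$ tgds. For each $0\le\ell<n$, take $\bar y=\bar v\,0\,1^\ell$ and $\bar y^+=\bar v\,1\,0^\ell$, where $\bar v$ is a tuple of $n-\ell-1$ variables. So $\bar y^+$ is the successor of $\bar y$.

*Finishing a row.* For $p\in\Theta$, $r\in\{0,1\}$ and $g\in\{\mathsf{yes},\mathsf{no}\}$, there is a procedure $\mathrm{Next}(p,r,g)$.

- It tests $b_n=1$, $\mathit{prev}=p$, $\mathit{row}=r$ and $\mathit{first}=g$.
- It assigns $b_n:=0$, $\mathit{prev}:=\mathsf{new}$, $\mathit{row}:=1-r$ and $\mathit{first}:=\mathsf{no}$. If $p=t_{\rm fin}$, it also assigns $\mathit{done}:=\mathsf{yes}$.
- It has the further postcondition $Z(u)\to M_{1-r}(u)$.

If $g=\mathsf{no}$, it also has the precondition
$$
\begin{aligned}
&M_{1-r}(u)\wedge M_r(u')\wedge\textstyle\bigwedge_{i=1}^nB(x_i)\ \to\\
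&\qquad\exists z\,\exists z'\,\big(S_{1-r,1}(u,\bar x,z,\bar1)\wedge S_{r,1}(u',\bar x,z',\bar1)\wedge V(z,z')\big).
\end{aligned}\tag{5}
$$

The goal is the test $\mathit{done}=\mathsf{yes}$. The construction has polynomial size, and the postcondition of each procedure is full and acyclic.

*Correctness.* Ignoring (5), the tests permit exactly the prefixes of sequences of blocks of the following form. Each block consists of $N$ Write steps followed by a Next step. Block $i$, counted from $0$, uses register $i\bmod2$ and writes a row satisfying $H$. Row $0$ starts with $t_{\rm in}$. The tiles written determine all other parameters. It remains to determine the effect of (5).

**Claim.** *Suppose that $w$ obeys all tests of control variables and ends with the last Write step of row $i\ge1$. Then $w$ guarantees (5), for $r=i\bmod2$, if and only if rows $i-1$ and $i$ satisfy $V$ in every column.*

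*Proof of the claim.* Consider $C_w(F)$ for an admissible instantiation $F$ of the body of (5). Fix $h\in\{i-1,i\}$. Let $t_0\cdots t_{N-1}$ be row $h$, let $\rho=h\bmod2$, and let $M_\rho(c)$ be the $M_\rho$-fact of $F$.

If $h\ge1$, the last step with $M_\rho$ in scope is the Next step just before row $h$. So $M_\rho(c)$ is inserted there, and any value $c$ is admissible. If $h=0$, then $i=1$ and $M_0$ has never been in scope, so admissibility forces $c=a$. In both cases, $M_\rho(c)$ is present when row $h$ starts. From then on, only the $N$ Write steps of that row change $S_{\rho,0}$ or $S_{\rho,1}$.

Call $c$ *clean* if $c\ne a$ or $h=0$. If $c$ is clean, these two relations have no facts with first argument $c$ when row $h$ starts. For $h=0$ they are empty. For $c\ne a$, every such fact must originate from $M_\rho(c)$ through (3), and $M_\rho(c)$ was absent during the earlier rows.

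Suppose $c$ is clean, and consider only the facts of $S_{\rho,0}$ and $S_{\rho,1}$ with first argument $c$. We show by induction that, after column $k$ is written, they all have $\bar y\le k$, and those with $\bar y=k$ are exactly
$$S_{\rho,\,k\bmod2}(c,x,t_x,k),\qquad0\le x\le k.\tag{6}$$
For $k=0$, only (3) fires for $c$, and it produces (6). For $k>0$, tgd (3) produces only a fact with $\bar y=0$. Tgd (4) reads $S_{\rho,(k-1)\bmod2}$, which does not change during this step, and increases $\bar y$ by one. So it produces only facts with $\bar y\le k$. Those with $\bar y=k$ come from the facts (6) for $k-1$, and are exactly the facts (6) for $k$.

Since $N-1$ is odd, for clean $c$ we obtain
$$S_{\rho,1}(c,x,z,\bar1)\in C_w(F)\iff z=t_x.$$
If $c$ is not clean, the same derivations are available, so the implication from right to left still holds.

If the two rows satisfy $V$, the head of (5) therefore holds for every admissible $F$. If they violate $V$ in column $x$, choose that $x$ and admissible clean values for both $u$ and $u'$. The head then fails. Lemma 1 proves the claim.

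By the claim, writing out a tiling gives an executable workflow, and its last step assigns $\mathit{done}:=\mathsf{yes}$. Conversely, every solution contains a Next step with $p=t_{\rm fin}$. By the control tests and the claim, the rows written before that step form a tiling. ∎

### A.9 Proof of Theorem 5

Let $\beta_1,\dots,\beta_\ell$ list the goal and the preconditions. Associate with each instance $I$ the tuple of downward-closed sets
$$X(I)=\big(\Pi^*\setminus G_{\beta_1}(I),\ \dots,\ \Pi^*\setminus G_{\beta_\ell}(I)\big).$$
The order $\preceq$ does not depend on $I$. By Lemma 3(c), these tuples are well-quasi-ordered by componentwise inclusion.

If $X(I')\subseteq X(I)$, then every solution for $I$ is a solution for $I'$, by (2). So if $I'$ has no solution, neither has $I$. Apply the wqo property to the tuples of the instances that have no solution. This gives finitely many such instances $I_1,\dots,I_t$, with $t\ge0$, such that for every $I$,
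$$I\text{ has no solution}\iff X(I_j)\subseteq X(I)\text{ for some }j.$$

By Lemma 3(b), the $i$-th component of $X(I_j)$ is the union of the languages of a finite set $S_{j,i}$ of patterns. It is contained in the $i$-th component of $X(I)$ exactly when no pattern in $S_{j,i}$ achieves $\beta_i$ on $I$. Therefore
$$I\text{ has a solution}\iff\bigwedge_{j=1}^t\ \bigvee_{i=1}^\ell\ \bigvee_{s\in S_{j,i}}\big[s\text{ achieves }\beta_i\text{ on }I\big].$$

This is a fixed finite boolean combination. By Proposition 1, each of its tests reduces to $O(|\Delta|^v)$ entailment tests, where $v$ is fixed. Each of these has an instance of size $O(|I|+1)$, a fixed CQ, and a fixed set $\Lambda_s$ in a standard class. All can be performed in polynomial time by Fact 1. ∎

### A.10 Proof of Proposition 2

We reduce from entailment $K,\Sigma\models q$ for arbitrary tgds and boolean $q$. For each $\sigma:\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ in $\Sigma$, add to $K$ an empty relation $T_\sigma$. Its attributes $\bar A_\sigma$ correspond to the variables $\bar x$. Choose further attributes $\bar B_\sigma$ corresponding to $\bar z$.

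One schema-alteration $P_{\rm alt}$ requires every $T_\sigma$ to have the attributes $\bar A_\sigma,\bar B_\sigma$. For each $\sigma$, there are two procedures with safe scope:
$$P_\sigma:\ \varphi(\bar x,\bar y)\to T_\sigma(\bar A_\sigma{:}\,\bar x),\qquad
P'_\sigma:\ T_\sigma(\bar A_\sigma{:}\,\bar x,\ \bar B_\sigma{:}\,\bar z)\to\psi(\bar x,\bar z).$$
Both tgds are full and acyclic. Their head atoms list all the attributes that their relations have in the input schema.

Suppose $K,\Sigma\models q$. Then a finite chase sequence, firing $\sigma_1,\dots,\sigma_n$ with fresh nulls, produces a match of $q$. Consider the workflow
$$P_{\rm alt}\,P_{\sigma_1}P'_{\sigma_1}\cdots P_{\sigma_n}P'_{\sigma_n}.$$
Along any run, the projection onto the original schema only grows. We show by induction that the $i$-th chase instance maps homomorphically into this projection after $P'_{\sigma_i}$.

The image of the $i$-th body match forces $P_{\sigma_i}$ to supply a tuple of $T_{\sigma_i}$ with the required frontier values. That tuple has some values in $\bar B_{\sigma_i}$, and $P'_{\sigma_i}$ makes these values witnesses for the head. Send the new nulls to them. This completes the induction, so every outcome satisfies $q$.

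For the converse, let $U=\mathrm{cl}_\Sigma(K)$. For an arbitrary workflow, we construct a run with the following invariant.

- The original relations keep their attributes and contain only facts of $U$.
- The $\bar A_\sigma$-part $\bar t$ of each tuple of $T_\sigma$ is the frontier of a match in $U$ of the body of $\sigma$.
- Either $T_\sigma$ has just the attributes $\bar A_\sigma$, or it also has $\bar B_\sigma$ and their values in that tuple are the terms $f_{\sigma,z}(\bar t)$.

At $P_\sigma$, add exactly the required tuples, in the current format of $T_\sigma$. At $P_{\rm alt}$ or $P'_\sigma$, first add any required attributes that are missing, filling them with the indicated terms. This is permitted because the relations being widened are outside the scope of these procedures. At $P'_\sigma$, then add exactly the required head facts. They belong to $U$ by the invariant.

Each step is finite and preserves the invariant. Thus every workflow has an outcome whose original relations lie in $U$. If $K,\Sigma\not\models q$, that outcome falsifies $q$. A solution therefore exists if and only if $K,\Sigma\models q$, and undecidability follows from Fact 1. ∎
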